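# Component Assignment in Stationary Systems of Fixed Width: An Efficient Approximation Scheme, and Hardness for Consecutive-k-out-of-n

Claude

*Autonomous unpublished manuscript*

## Abstract

The reliability of a system depends on where its components are placed. We consider the problem of assigning $n$ independent components to $n$ positions when the system is represented by an ordered binary decision diagram whose layers all repeat one pattern of $w$ states. For every fixed $w$, we find an assignment whose reliability is within an additive $\varepsilon$ of the optimum, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size. The algorithm rounds mixed integer linear programs (MILPs) that have few integer variables. It applies more generally to ordering a product of stochastic matrices of fixed dimension. The systems covered include linear and circular consecutive-$k$-out-of-$n$:F systems with fixed $k$. For every fixed $k\ge3$, we prove that optimal assignment in these systems is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.

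## 1 Introduction

When interchangeable components differ in quality, a system can be improved at no cost by rearranging them. We consider the problem of finding the most reliable arrangement, known as *component assignment*.

Sullivan [19] showed that a binary decision diagram (BDD) for a coherent system yields an exact MILP for its design. That paper solves a ten-position assignment problem and expresses hope for larger complex systems. The model comes with no bound on solution time, so it leaves open when a small BDD makes assignment tractable. We address this question for *stationary* BDDs, in which every layer has the same edges. Such diagrams are the position-independent case of the Markov chain representation of reliability structures [13]. They describe consecutive-$k$-out-of-$n$ systems, sliding-window systems, and chains of identical complex modules.

Component assignment has a long history. Explicit optimal rules are known for several systems built from series modules [9, 17], while two-stage systems built from parallel subsystems are NP-hard [8]. For general structures, the usual methods are heuristics (see, e.g., [21]). The consecutive-$k$-out-of-$n$:F case goes back to Derman, Lieberman and Ross [5]. For $k=2$, the ranking of the components determines an optimal arrangement [6]. For linear systems with $3\le k\le n-3$, it does not [16]. We know of no earlier hardness proof or polynomial-time approximation scheme for any fixed $k\ge3$. The related problem of ordering a matrix product is studied in [14], which gives exact algorithms for special $2\times2$ cases and hardness results beyond them.

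We prove two results. First, component assignment has an efficient approximation scheme, with additive error, for *every* stationary BDD of fixed width (Theorem 1 and Corollary 2). The system need not be coherent, and reliabilities may be arbitrarily close to 0 or 1. Second, assignment in consecutive-$k$-out-of-$n$:F systems is NP-hard for every fixed $k\ge3$, even with inverse-polynomial error (Theorem 2). Under the exponential time hypothesis (ETH) [10], the scheme's dependence on $\varepsilon$ is therefore optimal up to the degree of the polynomial in the exponent.

The main obstacle is that many small probabilities can add up to a significant one. Rounding the data leaves polylogarithmically many component types, and dynamic programming over their counts is only quasi-polynomial. We instead describe an arrangement at two precisions. The fine description is allowed to be fractional, and only a much smaller coarse description must be integral.

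Several ingredients have earlier sources. Lemma 1 is a version of the coin-problem bound for branching programs, and its proof follows the width-reduction idea of [3, 4, 20]. Lemmas 2 and 3 are quantitative statements in the spirit of Blackwell's decomposition of nonhomogeneous chains [2] and Simon's factorization forests [18]. Our rounding uses Esparza's criterion [7] for turning rule counts into a derivation tree. MILPs with few integer variables are an established tool in scheduling [11].

### 1.1 Problem Definition

The following notation describes an instance.

- $n\ge2$: number of components and of positions
- $p_c$: reliability of component $c\in\{1,\dots,n\}$
- $\pi$: permutation that places component $\pi(j)$ in position $j$
- $\{1,\dots,w\}$: states in one layer of the BDD, with initial state $s_0$
- $h(s)$, $\ell(s)$: state that follows $s$ when the next component functions or fails
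- $F$: set of final states in which the system functions

We work under three assumptions.

**Assumption 1.** Components fail independently, and $p_c$ does not depend on position.

**Assumption 2.** The BDD is stationary. It reads positions $1,\dots,n$ in order and uses the same maps $h$ and $\ell$ in every layer.

**Assumption 3.** The width $w$ is fixed, and the data are rational.

Let $M_c$ be the stochastic matrix that moves from $s$ to $h(s)$ with probability $p_c$ and to $\ell(s)$ with probability $1-p_c$. The problem is

$$\max_\pi\ R(\pi)=\sum_{s\in F}\big(M_{\pi(1)}\cdots M_{\pi(n)}\big)(s_0,s). \tag{1}$$

### 1.2 Matrix Notation and Properties

All matrices below are row-stochastic, though not necessarily square. Logarithms have base 2. Through Section 2, constants in $O(\cdot)$ depend only on $w$.

Let $\|\cdot\|$ denote the largest $\ell_1$-norm of a row. Changing factors in a product changes the product by at most the sum of the norms of the changes. For $N\ge2$ and matrices of equal shape with at most $w$ rows and columns, define

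$$d_N(A,B)=\max_{s,t}\frac{|A(s,t)-B(s,t)|}{\min\{A(s,t),B(s,t)\}+N^{-2}}.$$

Thus $1+d_N$ is the largest ratio between corresponding entries after $N^{-2}$ is added to each. The first property is immediate.

**Property 1.** The quantity $d_N$ is nondecreasing in $N$. Moreover, $\|A-B\|\le(w+1)d_N(A,B)$, $d_N(A,B)\le N^2\|A-B\|$, and
$$1+d_N(A,C)\le(1+d_N(A,B))(1+d_N(B,C)).$$

**Property 2.** If $d_N(A,B)$ and $d_N(A',B')$ are at most $\eta\le1$, then $d_N(AA',BB')=O(\eta)$.

To see this, note that $A\le(1+\eta)B+\eta N^{-2}$ entrywise, and likewise for $A'$. Hence $AA'\le(1+\eta)^2BB'+(2w+1)\eta N^{-2}$. The reverse bound is symmetric.

**Property 3.** For $0<\eta\le1$, there is an *$(N,\eta)$-rounding* $x\mapsto[x]$ of probability vectors of length at most $w$. It keeps zero entries zero, satisfies $d_N(x,[x])\le\eta$, and takes $O\big((\eta^{-1}\log(N/\eta))^w\big)$ values.

To construct it, put $\eta'=\eta/(2w^2)$ and select a largest entry. Round every other entry to zero if it is below $\eta'N^{-2}$, and otherwise down to a power of $1+\eta'$. Add the removed mass, which is at most $w\eta'$, to the selected entry, which is at least $1/w$. Matrices are rounded row by row.

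### 1.3 Specification to Consecutive-k-out-of-n Systems

A linear consecutive-$k$-out-of-$n$:F system fails exactly when some $k$ consecutive components all fail. Take states $0,\dots,k$ and initial state 0. For $s<k$, set $h(s)=0$ and $\ell(s)=s+1$. Make state $k$ absorbing, and let $F=\{0,\dots,k-1\}$. This is a stationary BDD of width $k+1$.

In the circular system, a run may wrap from position $n$ to position 1. Recording the length of the initial run as well gives width $O(k^2)$.

## 2 Model Development

In this section, $M_1,\dots,M_n$ are arbitrary stochastic $w\times w$ matrices. We first show that relative errors accumulate only polylogarithmically along a product.

**Lemma 1.** Let $m\le N$, and let $A_j,B_j$ be $w\times w$ matrices with $d_N(A_j,B_j)\le\eta$ for $j=1,\dots,m$. Then
$$\|A_1\cdots A_m-B_1\cdots B_m\|=O(\eta\log^wN+1/N).$$

*Proof.* We use induction on $w$; the case $w=1$ is trivial. We may assume $N^{-2}\le\eta\le1/\log N$. Add $N^{-2}$ to every entry and renormalize. This changes both products by $O(1/N)$, and corresponding entries now have ratio at most $1+\eta$.

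Represent step $j$ by a random map $f_j$ of the states, whose values $f_j(s)$ are drawn independently from the rows of $B_j$ or of $A_j$. The two probabilities of any given map have ratio at most $e^{w\eta}$. Let $D_j$ be a most likely map under $B_j$. Its probability is at least $w^{-w}$. Let $\theta_j$ be the $B_j$-probability that $f_j\ne D_j$. The corresponding $A_j$-probability is $(1+O(\eta))\theta_j$, so the two probabilities of $D_j$ have ratio $e^{O(\eta\theta_j)}$.

Under either law, $f_j$ is noninjective with probability $\Omega(\theta_j)$. This is clear if $D_j$ is noninjective. Otherwise, some state $s$ has $f_j(s)\neq D_j(s)$ with $B_j$-probability at least $\theta_j/w$, and a map that differs from $D_j$ only at $s$ is noninjective.

Divide the steps into consecutive groups whose $\theta$-sums lie in $[C\log N,\,C\log N+1]$, except that the last group may be incomplete. For a large constant $C$, each complete group composes to a noninjective map with probability at least $1-N^{-2}$, under either law.

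By the Chernoff bound, a group has $O(\log N)$ steps with $f_j\ne D_j$, except with probability $N^{-4}$ under either law. Outside this exception, the likelihood ratio of the group is $e^{O(\eta\log N)}$. The two probabilities $a,b$ of any event concerning one group therefore satisfy

$$|a-b|\le O(\eta\log N)\,\big(\min\{a,b\}+N^{-2}\big). \tag{2}$$

Now change the law first on the odd groups and then on the even groups. Consider either change. Fix the starting state and condition on the maps of the unchanged groups. With probability at least $1-1/N$, all complete unchanged groups are noninjective. In that case, the state just before each changed group lies in a known set of $w-1$ states.

By (2), the two transition matrices from one such set to the next have $d_N$-distance $O(\eta\log N)$. The induction hypothesis bounds the error up to the last changed group by $O(\eta\log^wN+1/N)$. That group adds $O(\eta\log N)$, again by (2). Averaging over the conditioning completes the proof. □

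Consider an ordered binary forest whose nodes are labeled by $w\times w$ matrices. Call an internal node *exact* if its label is the product of its children's labels, and *inexact* otherwise.

**Corollary 1.** Suppose the forest has at most $N$ leaves, and every internal label is within $d_N$-distance $\eta$ of the product of its children's labels. If every downward path has at most $H$ inexact nodes, then the product of the root labels and the product of the leaf labels differ in norm by $O\big(H(\eta\log^wN+1/N)\big)$.

*Proof.* Give each node a rank equal to the largest number of inexact nodes on a downward path starting there. Let $\Pi_j$ be the ordered product of the labels of the maximal nodes of rank at most $j$. Then $\Pi_0$ is the leaf product and $\Pi_H$ is the root product.

Expanding all exact nodes of rank $j+1$ leaves $\Pi_{j+1}$ unchanged. Replacing each inexact node of that rank by the product of its children then gives $\Pi_j$. Apply Lemma 1 to each of these $H$ replacements. □

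We next construct trees in which the number of inexact nodes on a path is bounded independently of $n$. Fix an order of the matrices and write $M(a,b)=M_{a+1}\cdots M_b$. Fix $0<\delta<1/(w+1)$.

An interval $(a,b]$ *carries $r$* if there are an $r\times w$ matrix $V$ and a $w\times r$ matrix $U$ such that every diagonal entry of $VM(a,b)U$ is at least $1-\delta^2$. Informally, $r$ different messages can cross the interval almost without error. Every interval carries 1. No interval carries $w+1$, because $\operatorname{tr}(VMU)=\operatorname{tr}(MUV)\le w$.

**Lemma 2.** Let $K=\lceil\delta^{-5}\rceil$ and $t_0<\dots<t_m$. Suppose $(t_0,t_m]$ carries $r$, and each $(t_{i-1},t_i]$ contains $2K$ disjoint intervals that do not carry $r+1$. Then there are $w\times r$ matrices $U_i$ and $r\times w$ matrices $V_i$ such that $V_iU_i=I$ for all $i$, and
$$\|M(t_i,t_j)-U_iV_j\|=O(\delta)\quad\text{for all }i<j.$$

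*Proof.* Let $V,U$ witness that $(t_0,t_m]$ carries $r$. For $t_0\le t\le t_m$ and $a\in\{1,\dots,r\}$, define
$$V^t=VM(t_0,t),\qquad U^t=M(t,t_m)U,\qquad S^t_a=\{s:U^t(s,a)\ge1-\delta\}.$$
For fixed $t$, the sets $S^t_a$ are disjoint. By Markov's inequality, row $a$ of $V^t$ has mass at least $1-\delta$ on $S^t_a$.

We claim that if $(t,t']\subseteq(t_0,t_m]$ contains $K$ disjoint intervals that do not carry $r+1$, then every state $s$ satisfies

$$\sum_y\Big(M(t,t')(s,y)-\sum_{a=1}^rV^{t'}(a,y)\Big)_+=O(\delta). \tag{3}$$

Start $r+1$ particles at time $t$, with particle 0 at $s$ and particle $a$ drawn from row $a$ of $V^t$. Run them independently until two meet, and let one meeting pair move together afterward.

Consider an interval that does not carry $r+1$. Given the particles' positions at its start, let $\mu_0,\dots,\mu_r$ be their distributions at its end. Decode each state $y$ as an index that maximizes $\mu_a(y)$. Some index is decoded incorrectly with probability greater than $\delta^2$. Hence two of the distributions both put mass greater than $\delta^2/w$ on a common state. Independent particles therefore meet in this interval with probability at least $\delta^4/w^2$.

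It follows that no meeting occurs by time $t'$ with probability $O(\delta)$. Particles $1,\dots,r$ end in their own disjoint sets $S^{t'}_a$, except with probability $r\delta$. Thus particle 0 ends together with one of them, except with probability $O(\delta)$. This proves (3).

Now take $t=t_i<t'=t_j$. Choose a time $u$ such that (3) applies to both $(t,u]$ and $(u,t']$. Let $y\in S^u_a$, and let $x$ be row $y$ of $M(u,t')$. By (3), $x$ has mass $O(\delta)$ outside $\bigcup_bS^{t'}_b$. It also has mass $O(\delta)$ on the sets $S^{t'}_b$ with $b\ne a$, because $(xU^{t'})(a)=U^u(y,a)\ge1-\delta$.

On $S^{t'}_a$, the other rows of $V^{t'}$ have total mass $O(\delta)$. So (3) shows that $x$ exceeds row $a$ of $V^{t'}$ by $O(\delta)$ in total. Both are probability vectors, so their $\ell_1$-distance is $O(\delta)$.

Thus $M(u,t')$ and $U^uV^{t'}$ agree to within $O(\delta)$ on all rows in $\bigcup_aS^u_a$. By (3), each row of $M(t,u)$ has mass $1-O(\delta)$ on that union. Multiplying by $M(t,u)$ gives
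$$\|M(t,t')-U^tV^{t'}\|=O(\delta).$$

Finally, obtain $U_i$ from $U^{t_i}$ by replacing the rows in each $S^{t_i}_a$ by the $a$-th unit vector. Obtain $V_i$ from $V^{t_i}$ by conditioning each row $a$ on $S^{t_i}_a$. Both changes have norm $O(\delta)$, and $V_iU_i=I$. □

**Lemma 3.** Let $P\ge w+1$ and $1/P\le\eta\le1$, and let $[\cdot]$ be the $(P,\eta)$-rounding. Let $\mathcal N$ consist of all products $[U][V]$ with $U$ of shape $w\times r$, $V$ of shape $r\times w$, and $r\le w$. There is an ordered binary tree with leaves $M_1,\dots,M_n$ and labels $Q_v\in\mathcal N$ such that:

1. its height is at most $w\log n+O(\log P)$;
2. $d_P(M_v,Q_v)=O(\eta)$, where $M_v$ is the product of the leaves below $v$;
3. every downward path has $O(\log P)$ nodes that are inexact for the labels $Q_v$.

*Proof.* Set $\delta=P^{-3}$ and take $K$ as in Lemma 2. We proceed in stages $r=w,\dots,1$. At the start of stage $r$, the sequence is divided into consecutive *pieces*, each with its own tree. No piece, except possibly the last, carries $r+1$. Initially the pieces are the single matrices.

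Set the last piece aside and group the others from the left into *blocks* of $2K$ pieces. The pieces left over, together with the last one, form the *remainder*. Combine each block, and the remainder, by a balanced binary tree.

Next scan the blocks from the left. Take a longest initial run of unused blocks that carries $r$, possibly an empty run, and combine it by a balanced binary tree. Join it to the next block, or to the remainder if no block is left. This forms a new piece. Repeat until the remainder has been used.

By maximality, no new piece except possibly the last carries $r$. After stage 1, a single piece remains. Each stage adds at most $\log n+O(\log K)$ to the height, which proves statement 1.

Apply Lemma 2 to each nonempty run, with the block boundaries as the times $t_i$. Label each block of the run, and each node combining such blocks, by $[U_i][V_j]$, where $(t_i,t_j]$ is its interval. These nodes are created in the current stage, so none is labeled twice. Give every other node the label $[M_v]=[M_v][I]$. Statement 2 follows from Properties 1 and 2, since $P^2\delta\le\eta$.

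Rounding preserves zeros, so $[V_j][U_j]$ is diagonal and stochastic, and hence equals $I$. Therefore
$$\big([U_i][V_j]\big)\big([U_j][V_l]\big)=[U_i][V_l].$$
All nodes that combine blocks within a run are thus exact. A stage adds only $O(\log K)=O(\log P)$ other nodes to a path, which proves statement 3. □

We can now formulate the MILP. Given $\varepsilon\in(0,1]$, let $E$ be the least integer with $E\ge\max\{E_0,1/\varepsilon\}$ and $E^{108w^2}\ge\log n$. Here $E_0$ is a sufficiently large constant depending only on $w$. Set

$$L=E^{108w^2},\qquad N=2^L,\qquad b=w^2(w+4)+2,\qquad P=L^{3b+2}.$$

Then $n\le N$ and $P\le N$. The *fine matrices* are the values of the $(N,L^{-w-3})$-rounding. The *coarse matrices* are the members of $\mathcal N$ for the $(P,E^{-3})$-rounding. By Property 3, there are $O(L^{w^2(w+4)})$ fine matrices and at most $E^{8w^2}$ coarse matrices. Let $n_A$ be the number of input matrices whose fine rounding is $A$.

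A *symbol* is a tuple $\sigma=(A,g,Q,j)$. Here $A$ is fine, $Q$ is coarse, and $d_P(A,Q)\le E^{-2}$. The *height* $g$ and the *rank* $j$ are integers with $0\le g\le2wL$ and $0\le j\le\sqrt E$.

A *rule* $\rho:\sigma\to\sigma'\sigma''$ has a head $\sigma$ and an ordered body $\sigma',\sigma''$ that satisfy

$$d_N(A,A'A'')\le L^{-w-2},\qquad g>\max\{g',g''\},\qquad j\ge\max\{j',j''\}. \tag{4}$$

The last inequality must be strict unless $Q=Q'Q''$. By Properties 1 and 2, every rule also satisfies

$$d_P(Q,Q'Q'')=O(E^{-2}). \tag{5}$$

The *class* of a symbol is $\bar\sigma=(Q,j)$. The class $\bar\rho$ of a rule is the triple of classes of its symbols. There are at most $L^b$ symbols and $L^{3b}$ rules, but at most $E^{27w^2}=L^{1/4}$ rule classes.

Choose a root symbol $\sigma^*$ and a set $\mathcal S$ of rule classes. Call this choice *connected* if the head of every member of $\mathcal S$ can be reached from $\bar\sigma^*$ by moving from heads to bodies within $\mathcal S$. Let $m_{\rho\sigma}$ count the occurrences of $\sigma$ in the body of $\rho$. For each connected choice, consider the feasibility problem

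$$\sum_{\sigma:\,A(\sigma)=A}x_\sigma=n_A\quad\text{for all fine }A, \tag{6a}$$

$$x_\sigma+\sum_{\rho:\,\mathrm{head}(\rho)=\sigma}y_\rho=\sum_\rho m_{\rho\sigma}y_\rho+\mathbf 1[\sigma=\sigma^*]\quad\text{for all }\sigma, \tag{6b}$$

$$\sum_{\rho:\,\bar\rho=\kappa}y_\rho=Y_\kappa\quad\text{for all rule classes }\kappa, \tag{6c}$$

$$x,y\ge0,\qquad Y_\kappa\in\{1,2,\dots\}\ \ (\kappa\in\mathcal S),\qquad Y_\kappa=0\ \ (\kappa\notin\mathcal S). \tag{6d}$$

The variables $x$ and $y$ count leaves and internal nodes of a tree. Constraints (6a) use every input matrix, and Constraints (6b) give every node except the root a parent. Only the class totals $Y_\kappa$ are required to be integers.

**Lemma 4.** For every permutation $\pi$, there is a connected choice for which Model (6) is feasible and
$$\|M_{\pi(1)}\cdots M_{\pi(n)}-Q(\sigma^*)\|=O(E^{-3}).$$

*Proof.* Apply Lemma 3 to the permuted sequence with $\eta=E^{-3}$. Give node $v$ the symbol that consists of the fine rounding of $M_v$, the height of $v$, the label $Q_v$, and the rank defined in the proof of Corollary 1.

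Since $\log P=O(\log E)$, the heights and ranks lie in the permitted ranges. By Properties 1 and 2, the $d_P$-distance within a symbol is $O(E^{-3})$, and the $d_N$-distance in (4) is $O(L^{-w-3})$. For large $E_0$, all symbols and rules are therefore valid. Counting them gives a solution of (6), with $\sigma^*$ the root symbol and $\mathcal S$ the set of rule classes used. □

**Lemma 5.** From any solution of Model (6) for a connected choice, one can construct, in time polynomial in $n$ and the sizes of the model and solution, a permutation $\pi$ with
$$\|M_{\pi(1)}\cdots M_{\pi(n)}-Q(\sigma^*)\|=O(E^{-3/2}\log^wE).$$

*Proof.* We first assemble the inputs into at most $P$ trees using the rules. We then order these trees using only the rule classes.

*Step 1: leaves.* The sum of $x$ over the symbols with a given fine matrix is an integer by (6a). Its sum over a symbol class is an integer by (6b)–(6d). By integrality of bipartite flows, we can round each $x_\sigma$ up or down to $x'_\sigma$ while preserving both families of sums. Assign symbols to the inputs accordingly. This gives a stock of $n$ one-node trees.

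*Step 2: fine trees.* Process the rules with $y_\rho>0$ in order of increasing head height. One application of $\rho$ takes two trees from stock whose root symbols match its body, and joins them under its head. Apply $\rho$ as often as possible, up to $\lceil y_\rho\rceil-1$ times.

Let $z_\rho$ be $y_\rho$ minus the number of applications. Then $z_\rho>0$ exactly when $y_\rho>0$. Let $t_\sigma$ be the final stock with root symbol $\sigma$. By (6b),

$$t_\sigma+\sum_{\mathrm{head}(\rho)=\sigma}z_\rho=(x'_\sigma-x_\sigma)+\sum_\rho m_{\rho\sigma}z_\rho+\mathbf 1[\sigma=\sigma^*]. \tag{7}$$

A rule that reaches its limit has $z_\rho\le1$. A rule that stops earlier has a body symbol $\sigma$ with $t_\sigma\le1$, because production of its body symbols has already ended. For such a symbol, (7) gives
$$\sum_\rho m_{\rho\sigma}z_\rho\le2+\sum_{\mathrm{head}(\rho)=\sigma}z_\rho.$$

Let $D_g$ be the sum of $z_\rho$ over the rules of head height at most $g$. Body symbols have smaller height than heads, so $D_0=0$ and
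$$D_g\le L^{3b}+2L^b+D_{g-1}.$$
Hence $\sum_\rho z_\rho\le P-1$. Summing (7) over all symbols shows that the stock contains $1+\sum_\rho z_\rho\le P$ trees.

*Step 3: the coarse tree.* Put $Z_\kappa=\sum_{\bar\rho=\kappa}z_\rho$. This is a positive integer for $\kappa\in\mathcal S$ and zero otherwise. We build a tree of symbol classes with root $\bar\sigma^*$ that uses each rule class $\kappa$ exactly $Z_\kappa$ times. The argument is that of [7].

Start with one open leaf $\bar\sigma^*$ and $Z_\kappa$ unused copies of each $\kappa$. We maintain two conditions:

(a) For every symbol class, its open leaves plus its occurrences in unused bodies equal its stock plus its occurrences as an unused head.

(b) Every unused head is reachable from an open leaf through unused rule classes.

Initially, (a) follows by summing (7) over a class, since the terms $x'-x$ cancel. Condition (b) is connectedness. Expanding an open leaf by an unused rule class always preserves (a).

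Call a symbol class *active* if it labels an open leaf and is an unused head. By (b), one exists as long as any rule class is unused. If an active class lies on a cycle of unused rule classes, expand it by the first member of a simple such cycle. It remains reachable along the rest of the cycle, so (b) persists.

Otherwise, choose an active class that no active class reaches by a nonempty path. By (b), it occurs in no unused body. By (a), it has an open leaf for each unused copy that it heads. Expanding one of these leaves again preserves (b).

When all copies are used, (a) says that the leaves match the stock, class by class. Substitute the stock trees for the leaves, and let $\pi$ be the resulting order of the inputs.

*Step 4: error.* Replacing the inputs by their fine roundings changes their product by $O(L^{-2})$, by Lemma 1. The stock trees have height at most $2wL$. By (4) and Corollary 1, replacing these trees by their fine root matrices changes the product by $O(1/L)$.

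At most $P$ factors now remain. By Lemma 1 with $P$ in place of $N$, replacing them by their coarse matrices costs $O(E^{-2}\log^wP)$.

The coarse tree has at most $P$ leaves. The ranks ensure that each of its downward paths has at most $\sqrt E$ inexact nodes. By (5) and Corollary 1, its leaf product is within $O(E^{-3/2}\log^wP)$ of $Q(\sigma^*)$. Adding the four errors proves the lemma. □

**Theorem 1.** Fix $w$. Given rational stochastic $w\times w$ matrices $M_1,\dots,M_n$ and $\varepsilon\in(0,1]$, one can compute a list of permutations such that, for every permutation $\pi$, some listed $\pi'$ satisfies
$$\|M_{\pi(1)}\cdots M_{\pi(n)}-M_{\pi'(1)}\cdots M_{\pi'(n)}\|\le\varepsilon.$$
The running time is $2^{O(\varepsilon^{-81w^2})}$ times a polynomial in the input size, whose degree is independent of $w$ and $\varepsilon$.

*Proof.* Solve Model (6) for every connected choice, and apply Lemma 5 whenever it is feasible. By Lemmas 4 and 5, the resulting list has error $O(E^{-3/2}\log^wE)$. For large $E_0$, this is at most $1/E\le\varepsilon$.

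There are at most $L^b2^{L^{1/4}}$ choices. A MILP with $p$ integer variables can be solved in time $2^{O(p^3)}$ times a polynomial in its size [12, 15]. Here $p\le L^{1/4}$, so the total time is $2^{O(L^{3/4})}$ times a fixed polynomial. Finally, $L=O(\varepsilon^{-108w^2}+\log n)$, and $2^{O(\log^{3/4}n)}=O(n)$. □

Evaluating $R$ on the list and keeping the best member gives the result for Problem (1).

**Corollary 2.** Under Assumptions 1–3, an assignment $\pi'$ with $R(\pi')\ge\max_\pi R(\pi)-\varepsilon$ can be found within the time bound of Theorem 1.

**Example 1 (Repeated Complex Modules).** Fix any module, such as the ten-position system of [19], and connect arbitrarily many copies in series. Let the state record the component outcomes read so far in the current copy, and whether an earlier copy has failed. This is a stationary BDD of fixed width, so Corollary 2 applies even though components may move freely between copies.

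**Example 2 (Sliding Windows).** Suppose the system fails when any window of a fixed length shows a forbidden pattern. The state need only record the most recent outcomes and whether a failure has occurred. Components may have any fixed number of performance levels, since Theorem 1 allows arbitrary stochastic matrices.

## 3 Hardness of the Consecutive-k-out-of-n Problem

In this section, we show that the approximation scheme cannot be made exact or fully polynomial for the systems of Section 1.3, unless P = NP. Fix $k\ge3$; constants now depend only on $k$. A *window* consists of $k$ consecutive positions.

When all failure probabilities are small and nearly equal, optimal assignment amounts to making certain window sums as equal as possible. We arrange for balanced windows to represent the vertices of a graph, and for the cheapest changes between them to represent its edges.

The hexagonal lattice has vertex set $\{z\in\mathbb Z^3:z_1+z_2+z_3\in\{0,1\}\}$. Two vertices are adjacent when they differ by a unit vector. We call $z_1+z_2+z_3$ the *level* of $z$. Deciding whether a finite induced subgraph $G$ has a Hamiltonian cycle is NP-complete [1]. We may assume that $G$ is connected, has minimum degree at least 2, and has $m\ge6$ vertices, all with $|z_i|\le m$.

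Set $\Omega=100km$. Write $\langle x,y,z\rangle$ for the vector in $\mathbb Z^k$ whose first four coordinates are $x,\ \Omega-x-y-z,\ y,\ z$, and whose other coordinates are zero. When $k=3$, we always take $z=0$ and omit the fourth coordinate. Define
$$\rho_1=e_1-e_2,\qquad\rho_2=e_2-e_3,\qquad\rho_3=e_3-e_4,$$
where $e_4$ means $e_1$ when $k=3$. Identify vertex $z$ of $G$ with the point
$$\langle20m,6m,2m\rangle+z_1\rho_1+z_2\rho_2+z_3\rho_3,$$
using the base point $\langle20m,6m,0\rangle$ when $k=3$.

This identification is injective, and two vertices are at $\ell_1$-distance 2 exactly when they are adjacent. For $k\ge4$, the $\rho_i$ are independent and $e_i-e_j=\rho_i+\dots+\rho_{j-1}$ for $i<j\le4$. Levels differ by at most 1, which forces $j=i+1$. For $k=3$, every difference $e_i-e_j$ with $i\ne j$ is some $\pm\rho_l$. The only relation is $\rho_1+\rho_2+\rho_3=0$, and using it would change the level by a nonzero multiple of 3.

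Let $X$ be the least first coordinate of these points. It is attained by a vertex $v$ of level 1. Indeed, a level-0 vertex attaining it has a neighbor in direction $\rho_2$ or $\rho_3$, whose first coordinate is no larger. Since $v-\rho_1$ is not a vertex, $v$ has exactly two neighbors, one of which is $u=v-\rho_2$. Every Hamiltonian cycle therefore uses the edge $uv$. Write $u=\langle X,Y,Z\rangle$, so that $v=\langle X,Y-1,Z\rangle$.

Attach two paths, where each arrow denotes a straight run of steps $\pm\rho_i$:

$$\begin{aligned}u&\to\langle X-2,Y,Z\rangle\to\langle X-2,Y+Z,0\rangle\to\langle X-2,12m,0\rangle\\&\to\langle X-3,12m,0\rangle\to\langle X-3,1,0\rangle\to\langle1,1,0\rangle\to\langle1,0,0\rangle,\\[4pt] v&\to\langle X-2,Y-1,Z\rangle\to\langle X-2,Y+Z-1,0\rangle\to\langle X-2,0,0\rangle\to\langle1,0,0\rangle.\end{aligned}$$

These paths meet only at $o'=\langle1,0,0\rangle$. Let $\mathcal P$ consist of the vertices of $G$, the points of both paths, and $o=\langle0,0,0\rangle$. Put $J=|\mathcal P|=O(m)$.

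Every $a\in\mathcal P$ satisfies $a_2\ge a_1\ge a_3\ge\dots\ge a_k\ge0$. A point is therefore determined by its multiset of coordinates, and sorting the coordinates preserves distances between points.

Only $u$ and $v$, among the vertices of $G$, are at distance 2 from a point of $\mathcal P\setminus G$. Such a point must be $u-\rho_1$ or $v-\rho_1$, by its first coordinate. The vertex then equals $u$ or $v$ plus $e_2-e_j$ for some $j\ne1$. If it differs from that vertex, it is a neighbor in direction $+\rho_2$. This is possible only from level 0, where it gives $u+\rho_2=v$.

Number the points $1,\dots,J$. For each point $i$ and coordinate $t$, create $\mu$ items of *type* $(i,t)$, whose *value* is that coordinate. In an arrangement of items, the *excess* $\xi_j$ of window $j$ is its total value minus $\Omega$. A window is *pure* if it consists of the $k$ types of a single point.

**Lemma 6.** There is a bound $\Lambda=O(m^3)$ such that, if $G$ is Hamiltonian and $\mu\ge\Lambda$, the items have a circular arrangement in which:

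1. exactly $J+1$ windows have nonzero excess, and each of these excesses is $\pm1$;
2. all but at most $\Lambda$ windows are pure;
3. some item of value $\Omega$ has $k-1$ items of value zero on each side.

*Proof.* Walk from $o$ to $o'$, along the first path to $u$, along a Hamiltonian path of $G$ to $v$, and back through the second path and $o'$ to $o$. This closed walk has $J+1$ steps $\pm\rho_i$.

A *round* of a point lists its coordinates in order. Write $\mu$ rounds of each point as it is visited, dividing them nearly evenly between the two visits to $o'$. Between rounds of consecutive points, the excesses are the partial sums of their difference. Each step thus creates one excess $\pm1$, except for steps $\pm\rho_3$ when $k=3$. Statement 3 holds within the rounds of $o$. This proves the lemma for $k\ge4$.

Let $k=3$. At each step $a'=a\pm\rho_3$, replace $a_3$ by $a'_3$ in the last round of $a$. Since $a_2=a_2'$, only the window $(a_1,a_2,a'_3)$ then has nonzero excess.

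It remains to restore the item counts. Let $\Delta(c)$ be the resulting change in the number of occurrences of value $c$. It is supported on $[4m,8m]$, and $\sum_c\Delta(c)=0$. Also $\sum_cc\,\Delta(c)=0$, because the path from $u$ to $v$ has no net displacement in lattice coordinate $z_3$. Hence
$$\Delta=\sum_{4m<c<8m}\alpha_c(\mathbf 1_{c-1}-2\cdot\mathbf 1_c+\mathbf 1_{c+1}),\qquad\alpha_c=\sum_{c'<c}(c-c')\Delta(c')=O(m^2).$$

For each $c$, add $\alpha_c$ rounds at $\langle X-2,c,0\rangle$ and $\langle X-3,c,0\rangle$. Remove $\alpha_c$ rounds at $\langle X-2,c-1,0\rangle$ and $\langle X-3,c+1,0\rangle$. All four points lie on the attached paths. The changes cancel in the first two coordinates and contribute $-\Delta$ in the third. For a suitable $\Lambda$, every visit retains at least three rounds.

The multiset of values is now correct. All but $O(m^3)$ positions can receive their intended type, and the rest receive spare items of equal value. □

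**Lemma 7.** Suppose a circular arrangement has $\sum_j\xi_j^2\le J+1$, and every point of $\mathcal P$ occurs as the multiset of values of some window. Then $G$ is Hamiltonian.

*Proof.* List the multisets of the windows of zero excess in circular order, merging consecutive repetitions. This gives a closed walk that visits all of $\mathcal P$. Let the cost of a step be the sum of $\xi_j^2$ over the intervening windows.

Moving a window by one position changes its sorted values by $\ell_1$-distance $|\xi_{j+1}-\xi_j|$. A step of cost $c$ therefore has length at most $2c$. In particular, every step costs at least 1, and a step of cost 1 has length 2.

The only nonnegative multiset with sum $\Omega$ at distance 2 from $o$ is $o'$. Consider the two steps at a visit to $o$. If both cost 1, then $o'$ is visited twice. The cost bound then forces all steps to cost 1 and permits no other additional visit. Otherwise, one of these two steps costs 2, all other steps cost 1, and the walk consists of exactly one visit to each point of $\mathcal P$. The step of cost 2 stays within distance 4 of $o$, so it does not touch $G$.

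In both cases, the walk stays in $\mathcal P$ and visits each vertex of $G$ once. Every step that touches $G$ has length 2. The walk can therefore enter or leave $G$ only at $u$ or $v$. Its passage through $G$ is a Hamiltonian path between them, and the edge $uv$ completes a cycle. □

**Theorem 2.** For every fixed $k\ge3$, there is a constant $c$ such that it is NP-hard to find an assignment for a consecutive-$k$-out-of-$n$:F system whose reliability is within $n^{-c}$ of the optimum. This holds for both linear and circular systems, even when all reliabilities lie in $(0,1)$ and have denominators bounded by a polynomial in $n$.

*Proof.* We first add small labels that force every point to occur. Put $K=kJ$ and define
$$\gamma(i,t)=i+Ki^2+K^3k^t\quad(t\ne2),\qquad\gamma(i,2)=-\sum_{t\ne2}\gamma(i,t).$$
Let $\Gamma=k\max|\gamma|=O(m^3)$.

We claim that a window with zero excess and zero label sum is pure. By the choice of $\Omega$, it contains exactly one item from a second coordinate, say of type $(i,2)$. Let the other types be $(i_l,t_l)$ for $l=1,\dots,k-1$. Separating the three scales in the label equation gives
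$$\sum_lk^{t_l}=\sum_{t\ne2}k^t,\qquad\sum_li_l^2=(k-1)i^2,\qquad\sum_li_l=(k-1)i.$$
The first equation says that each $t\ne2$ occurs once. The other two give $\sum_l(i_l-i)^2=0$. This proves the claim.

Give each item the *weight* $S\cdot\text{value}+\gamma$, where $S=Cm^5$ for a large integer constant $C$. Let $W_j$ be the weight of window $j$, and define
$$\Phi=\sum_j(W_j-S\Omega)^2,\qquad T=(J+\tfrac32)S^2,\qquad\mu=\Lambda+(J+2)S^2+2k.$$
Note that $|W_j-S\Omega-S\xi_j|\le\Gamma$. All weights are positive, and the items of minimum weight have value zero.

The circular instance uses all the items. The linear instance omits one item of value $\Omega$. Call a linear arrangement *proper* if its first $k-1$ and last $k-1$ items all have minimum weight. Call every circular arrangement proper. We claim that

$$G\text{ is Hamiltonian}\iff\text{some proper arrangement has }\Phi\le T. \tag{8}$$

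Suppose $G$ is Hamiltonian, and take the arrangement of Lemma 6. In the linear case, swap items of minimum weight into the $2(k-1)$ zero-valued positions of statement 3, and delete the item between them. The swaps change no excess and spoil only $O(1)$ pure windows. Thus, for large $C$,
$$\Phi\le(J+1)(S+\Gamma)^2+(\Lambda+O(1))\Gamma^2\le T.$$

Conversely, suppose a proper arrangement has $\Phi\le T$. Then
$$\sum_j\xi_j^2\le T/(S-\Gamma)^2<J+2.$$
At most $T$ windows have $W_j\ne S\Omega$. For every $i$, more than $T$ windows start with an item of type $(i,2)$. One of them has $W_j=S\Omega$. Since $S>\Gamma$, it has zero excess and zero label sum, so it is pure. Thus every point occurs.

In the linear case, close the circle with the omitted item. Properness ensures that all new windows have zero excess. Lemma 7 now proves (8).

Finally, we convert weights into probabilities. Let $n$ be the number of items and $B$ their largest weight. Set
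$$\tau=\frac1{2^{k+4}nB^3},\qquad\lambda=\frac{\tau^2}{16n^2}.$$
An item of weight $\omega$ becomes a component with failure probability $\lambda(1-\tau\omega)$.

Let $n'$ be the number of windows, and let $E_1=\sum_jW_j$. Let $E_2$ be the sum, over all windows, of the products of the weights of unordered pairs in that window. Two distinct windows fail together with probability at most $\lambda^{k+1}$. Applying the Bonferroni inequalities and expanding each window product gives

$$\left|\frac{1-R}{\lambda^k}-\big(n'-\tau E_1+\tau^2E_2\big)\right|\le2^kn\tau^3B^3+n^2\lambda=\frac{\tau^2}8. \tag{9}$$

Both $E_1$ and $E_2$ are integers, and $0\le\tau^2E_2\le\tau/16$. By (9), any assignment within $\lambda^k\tau^2/2$ of the optimal reliability maximizes $E_1$ and, subject to that, minimizes $E_2$.

On a circle, $E_1$ is constant. On a line, the first and last $k-1$ positions lie in fewer than $k$ windows, and all others lie in exactly $k$. In both cases, $E_1$ is maximal exactly for the proper arrangements.

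Among proper arrangements, the sum over windows of the squared item weights is also constant. Hence $\Phi-2E_2$ is constant on them. A sufficiently accurate assignment therefore minimizes $\Phi$ over proper arrangements, and by (8) it decides whether $G$ is Hamiltonian.

The number $n$ is polynomial in $m$, and $B$, $1/\tau$ and $1/\lambda$ are polynomial in $n$. This completes the proof. □

**Corollary 3.** Fix $k\ge3$, and consider linear or circular consecutive-$k$-out-of-$n$:F systems. Unless P = NP, no algorithm finds an assignment within an additive $\varepsilon$ of the optimum in time polynomial in the input size and $1/\varepsilon$. Under ETH, there is an $a>0$ such that no algorithm does so in time $2^{O(\varepsilon^{-a})}$ times a polynomial in the input size.

*Proof.* For the first statement, take $\varepsilon=n^{-c}$ in Theorem 2. For the second, compose that reduction with a polynomial reduction from 3-SAT. A formula with $\nu$ variables then requires $1/\varepsilon=O(\nu^d)$ for a constant $d$. Taking $a<1/d$ would solve 3-SAT in time $2^{o(\nu)}$, contrary to ETH. □

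## 4 Conclusions and Future Work

We have shown that a stationary BDD of fixed width is enough to make component assignment efficiently approximable to any additive error. The algorithm rests on a MILP whose integer variables describe only a coarse factorization of the arrangement. For consecutive-$k$-out-of-$n$:F systems with fixed $k$, the known rule for $k=2$ is now complemented by strong NP-hardness and an efficient approximation scheme for every $k\ge3$.

The constants in Theorem 1 are far too large for practical use, and we report no computational experiments. Smaller versions of Model (6) for particular systems would be worth developing. Our guarantee also does not give a relative approximation of very small failure probabilities. Other natural questions concern consecutive systems in which $k$ is part of the input, and BDDs whose layers vary with position.

## References

[1] E. M. Arkin, S. P. Fekete, K. Islam, H. Meijer, J. S. B. Mitchell, Y. Núñez-Rodríguez, V. Polishchuk, D. Rappaport, and H. Xiao. Not being (super)thin or solid is hard: A study of grid Hamiltonicity. *Computational Geometry*, 42:582–605, 2009.

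[2] D. Blackwell. Finite non-homogeneous chains. *Annals of Mathematics*, 46:594–599, 1945.

[3] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proceedings of FOCS*, 2010.

[4] G. Cohen, A. Ganor, and R. Raz. Two sides of the coin problem. In *Proceedings of APPROX/RANDOM*, 2014.

[5] C. Derman, G. J. Lieberman, and S. M. Ross. On the consecutive-k-of-n:F system. *IEEE Transactions on Reliability*, R-31:57–63, 1982.

[6] D. Z. Du and F. K. Hwang. Optimal consecutive-2-out-of-n systems. *Mathematics of Operations Research*, 11:187–191, 1986.

[7] J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae*, 31:13–25, 1997.

[8] F. K. Hwang. Optimal assignment of components to a two-stage k-out-of-n system. *Mathematics of Operations Research*, 14:376–382, 1989.

[9] F. K. Hwang and U. G. Rothblum. Optimality of monotone assemblies for coherent systems composed of series modules. *Operations Research*, 42:709–720, 1994.

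[10] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[11] K. Jansen. An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables. *SIAM Journal on Discrete Mathematics*, 24:457–485, 2010.

[12] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12:415–440, 1987.

[13] M. V. Koutras. On a Markov chain approach for the study of reliability structures. *Journal of Applied Probability*, 33:357–367, 1996.

[14] S. Kubo, K. Makino, and S. Sakamoto. Composition orderings for linear functions and matrix multiplication orderings. In *Proceedings of ISAAC*, 2024.

[15] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[16] D. M. Malon. Optimal consecutive-k-out-of-n:F component sequencing. *IEEE Transactions on Reliability*, R-34:46–49, 1985.

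[17] V. R. Prasad, K. P. K. Nair, and Y. P. Aneja. Optimal assignment of components to parallel-series and series-parallel systems. *Operations Research*, 39:407–414, 1991.

[18] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.

[19] K. M. Sullivan. Mixed-integer linear models for reliable system design. Manuscript, University of Arkansas, 2014.

[20] J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *Proceedings of the IEEE Conference on Computational Complexity*, 2013.

[21] Q. Yao, X. Zhu, and W. Kuo. Heuristics for component assignment problems based on the Birnbaum importance. *IIE Transactions*, 43:633–646, 2011.
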